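# A Square-Root Law for Weighted-Edge Matching in De-anonymization with Overlapping Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who aligns an anonymized social network with an auxiliary one wants to mismatch few users. The minimum mean square error (MMSE) estimator is optimal for this purpose. Since it sums over all mappings, Fu et al. replace it by the weighted-edge matching problem (WEMP). We ask how many more users are mismatched as a result.

We answer this in the overlapping stochastic block model on $n$ users, with known memberships and edge sampling probabilities fixed in $(0,1)$. (i) For all community structures and edge probabilities, the expected error of WEMP is at most $O(\sqrt n\log^3 n)$ times that of MMSE. (ii) The exponent $1/2$ is optimal: in a suitably tuned model with two communities, MMSE mismatches at most $n^{1/2+\varepsilon}$ users on average, while WEMP mismatches almost all. (iii) If WEMP is given one further community, which users join by fair coin flips and which does not affect edges, its expected error is $O(\log n)$ times the original MMSE error. This order is also optimal. Both upper bounds carry a vanishing additive term.

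## I. Introduction

Removing names from a social network does not hide its users when a correlated network with known identities is available. In the standard framework [2], a published network $G_1$ and an auxiliary network $G_2$ are independent edge samples of an underlying network $G$, and the adversary seeks the correspondence between their nodes.

Fu et al. [1] study this problem when $G$ has overlapping communities. They advocate the MMSE estimator, because the most probable mapping may be far from the truth whenever it is not exactly right. They then pass from MMSE to WEMP. Under their community constraint, however, WEMP returns precisely the most probable mapping [3]. Their concern therefore applies to WEMP itself:

**By what factor can the expected number of users mismatched by WEMP exceed the optimum?**

The approximation ratio $1/2$ stated in [1] does not answer this. It concerns a surrogate objective, in which posterior probabilities have been replaced by their logarithms. An elementary argument gives the factor $n/2$, since WEMP minimizes the probability of making any error and every wrong mapping mismatches between $2$ and $n$ users. That bound says nothing once the optimal error is two users.

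Our contributions assume known memberships and sampling probabilities fixed in $(0,1)$.

1. **A universal guarantee.** The factor is $O(\sqrt n\log^3n)$, up to a vanishing additive term (Theorem 1). The number and sizes of the communities and the edge probabilities are arbitrary. Thus, if any estimator mismatches at most $n^{1/2-\varepsilon}$ users on average, then WEMP re-identifies almost everyone.

2. **A matching example.** This implication fails at $n^{1/2+\varepsilon}$, already with two communities (Theorem 2). Hence the worst-case factor is $n^{1/2+o(1)}$.

3. **The effect of one more overlap.** Give WEMP one extra fair-coin community that does not influence edges. Measured against the MMSE error of the original model, its worst-case factor becomes $\Theta(\log n)$ (Theorem 3).

All results concern exact solutions of WEMP. We make no claim about running time.

## II. Related Works

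Onaran et al. [3] identified weighted edge mismatch as the maximum a posteriori (MAP) cost. For Erdős–Rényi graphs, Cullina and Kiyavash [5] and Wu, Xu and Yu [6] showed that MAP attains sharp recovery thresholds. Ding and Du [7], Du [8] and Vassaux [9] studied partial recovery in sparse models using other estimators. These works determine what can be recovered in particular families of models. We compare two estimators without knowing the error of either.

Such comparisons are known in neighboring problems. For Gaussian planted matching, Dai, Cullina and Kiyavash [10] showed that maximum likelihood meets their converse bounds to leading order. Corinzia et al. [11] related maximum likelihood to MMSE in sparse tensor estimation, and Kudekar et al. [12] related block and bit decoding of Reed–Muller codes. The last two comparisons concern the probability of exact recovery. We know of no earlier general bound on the ratio of node mapping errors that improves the order $n$.

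Several of our techniques have precedents. Lemma 4 combines the monotonicity of decoding regions, as used by Tillich and Zémor [13], with an almost undetectable perturbation, as used by Chatterjee [14]. Lemmas 6 and 7 adapt the edge-orbit calculations of [6] to a narrow window around the threshold, and the exponent $1/2$ in Lemma 6 has a counterpart in [10]. Lemma 8 uses planting [15] followed by concentration [16]. The upper bound in Theorem 3 is a form of random binning [17].

## III. Preliminaries

### A. Definitions

Logarithms are natural, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the sampling probabilities.

A permutation $\pi$ of nodes acts on pairs by $\pi\{i,j\}=\{\pi(i),\pi(j)\}$. We write $d(\pi)$ for the number of nodes it moves, and $d_T(\pi)$ for the number it moves in a set $T$.

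**Definition 1 (Block Group).** The block group of a partition consists of the permutations that map every block onto itself.

**Definition 2 (Affinity).** The affinity of two distributions is $\operatorname{Aff}(P,P')=\sum_x\sqrt{P(x)P'(x)}$.

### B. Lemmas

**Lemma 1 (Bounded Differences [18]).** Let $X$ be a function of $M$ independent variables, and suppose that changing one variable changes $X$ by at most $u$. Then $\Pr(|X-\mathbb EX|\ge x)\le2\exp(-2x^2/(Mu^2))$.

**Lemma 2 (Two-Point Bounds [19, Ch. 2]).** Affinity is multiplicative over product distributions, and $\sum_x\min\{P(x),P'(x)\}\ge\frac12\operatorname{Aff}(P,P')^2$. Moreover, $-2\log\operatorname{Aff}\le\mathrm{KL}\le\chi^2$. In particular, Bernoulli distributions with means $x$ and $y\in(0,1)$ have affinity at least $\exp\big(-\frac{(x-y)^2}{2y(1-y)}\big)$.

## IV. Models and Definitions

### A. Social Network Models

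We use the overlapping stochastic block model (OSBM) [4] in the form adopted in [1]. There is a set $V$ of $n\ge2$ users, and there are $Q$ communities. Each user joins each community independently, with a probability depending on the community. This gives membership vectors $\boldsymbol C_i\in\{0,1\}^Q$.

Given these vectors, each pair $e=\{i,j\}$ is independently an edge of $G$ with probability $p_e\in(0,1]$, a symmetric function of $\boldsymbol C_i$ and $\boldsymbol C_j$. The networks $G_1$ and $G_2$ retain each edge independently with probabilities $s_1$ and $s_2$. The nodes of $G_2$ are then relabeled uniformly at random. Throughout, $s_1,s_2\in(0,1)$ are fixed. All other parameters may depend on $n$.

The adversary knows the parameters, both networks, and the membership vector of every node in each network. A *cell* is a maximal set of users with the same vector. Let $\Gamma$ be the block group of the cells. After renaming the nodes of $G_2$ so that corresponding cells coincide, the true mapping $\pi_0$ is uniform on $\Gamma$.

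### B. Social Network De-anonymization

The *node mapping error* (NME) of a mapping $\varphi$ is $d(\pi_0^{-1}\varphi)$, the number of users it mismatches.

**Definition 3 (MMSE).** The MMSE estimator $\hat\pi$ minimizes the expected NME. We denote this minimum by $\hat R$.

**Definition 4 (WEMP).** A solution of WEMP is a mapping $\varphi\in\Gamma$ minimizing
$$
\sum_e w_e\,\big|\mathbf 1\{e\in G_1\}-\mathbf 1\{\varphi e\in G_2\}\big|,
\qquad
w_e=\log\frac{1-p_e(s_1+s_2-s_1s_2)}{p_e(1-s_1)(1-s_2)}.
$$
We denote by $\tilde R$ the expected value of the largest NME among all solutions.

Until the end of Section V, all probabilities and expectations are conditional on the memberships.

Let $A_e=\mathbf 1\{e\in G_1\}$ and $B_e=\mathbf 1\{\pi_0e\in G_2\}$. The pairs $(A_e,B_e)$ are independent. For $\pi\in\Gamma$, put
$$
\Delta(\pi)=\sum_e w_eB_e(A_{\pi^{-1}e}-A_e),\qquad
Z=\sum_{\pi\in\Gamma}\exp\Delta(\pi),\qquad H=\mathbb E\log Z .
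$$
The cost of $\pi_0\pi$ equals the cost of $\pi_0$ minus $2\Delta(\pi)$.

The logarithm of $\Pr(A_e=x,B_e=y)$ is $w_exy$ plus an affine function of $(x,y)$, and all its coefficients are $\Gamma$-invariant. Hence the posterior probability of $\pi_0\pi$ is $\exp(\Delta(\pi))/Z$. Thus WEMP is the MAP estimator, and $H$ is the conditional entropy of $\pi_0$ given the data.

**Definition 5 (Rival).** A rival is a permutation $\pi\in\Gamma$ with $\Delta(\pi)\ge0$. The set of rivals is $\mathcal R$.

Every solution of WEMP is $\pi_0\pi$ for some rival $\pi$. For any function $\Phi$ on $\Gamma$,
$$
\max_{\pi\in\mathcal R}\Phi(\pi)\le\log\sum_{\pi\in\Gamma}\exp\big(\Delta(\pi)+\Phi(\pi)\big).\tag{1}
$$

Write $q_e=1-p_e$ and $\nu_e(x)=\Pr(B_e=1\mid A_e=x)$. Then $\nu_e(1)=s_2$ and $\nu_e(0)=p_e(1-s_1)s_2/(1-p_es_1)$, so
$$
cp_e\le\nu_e(0)\le s_2,\qquad \nu_e(1)-\nu_e(0)\le Cq_e.\tag{2}
$$
Since $\exp w_e=1+q_e/(p_e(1-s_1)(1-s_2))$, we also have
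$$
\exp(-w_e)\le p_e,\qquad w_e\le Cq_e\log n\ \text{ whenever }p_e\ge\tfrac1{4n}.\tag{3}
$$

**Lemma 3.** $H\le C(\hat R+n^{-4})\log n$.

*Proof.* Let $\varepsilon_i=\Pr(\hat\pi(i)\ne\pi_0(i))$, so that $\hat R=\sum_i\varepsilon_i$. Subadditivity of entropy and Fano's inequality give $H\le\sum_i\varepsilon_i(1+\log(n/\varepsilon_i))$. Each summand is increasing in $\varepsilon_i$, and is therefore at most $\max\{\varepsilon_i,n^{-5}\}(1+6\log n)$. ∎

## V. Analytical Aspect: A Guarantee for WEMP

**Theorem 1.** Fix $s_1,s_2\in(0,1)$. In every OSBM, for every realization of the memberships and every union of cells $T$,
$$
\mathbb E\max_{\pi\in\mathcal R}d_T(\pi)\le C\sqrt{|T|}\,(\log n)^3\,(\hat R+n^{-4}).
$$
In particular, $\tilde R\le C\sqrt n\,(\log n)^3(\hat R+n^{-4})$. The latter bound also holds after averaging over the memberships.

### A. The Idea of the Proof

We delete a few common edges from $G_2$, so few that the distribution of the data barely changes. This gives a large advantage to any rival that displaces many edges. Small entropy rules out such an advantage, so rivals are nearly symmetries of both $A$ and $B$. We then use the randomness that remains in $B$ given $A$ to show that such permutations move few nodes.

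Define the *strength* of a pair by $J_e=p_eq_e^2$. In the next two lemmas, $F$ is a $\Gamma$-invariant set of pairs, each with $p_e\ge1/(4n)$. Put
$$
J_F=\sum_{e\in F}J_e,\qquad
J(\pi)=\sum_{e\in F:\ \pi e\ne e}J_e,\qquad
D_A(\pi)=\sum_{e\in F}q_e^2|A_e-A_{\pi e}|,
$$
and define $D_B$ likewise. By invariance,
$$
D_A(\pi)=2\sum_{e\in F}q_e^2A_e(1-A_{\pi^{-1}e}).\tag{4}
$$

### B. Rivals Displace Few Edges

**Lemma 4.** Both $\mathbb E\max_{\mathcal R}D_A$ and $\mathbb E\max_{\mathcal R}D_B$ are at most
$$C\sqrt{(J_F+\log n)\log n}\;(H+n^{-4}).$$

*Proof.* Exchanging the two networks replaces each rival by its inverse and leaves $Z$ unchanged. It therefore suffices to treat $D_A$.

Let $\eta=c/\sqrt{(J_F+\log n)\log n}$ with $c$ small. For $e\in F$, draw independent marks $\zeta_e\sim\mathrm{Bernoulli}(\eta q_e)$, and set $\zeta_e=0$ outside $F$. Put $B_e^-=B_e(1-\zeta_eA_e)$. Let $\Delta^-$ and $Z^-$ be computed from $(A,B^-)$ with the original weights.

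*1. The gain from deleting edges.* For every $\pi$,
$$
\Delta^-(\pi)-\Delta(\pi)=\sum_{e\in F}\zeta_eA_e(1-A_{\pi^{-1}e})\,w_eB_e.\tag{5}
$$
Given $(A,B^-,\zeta)$, the bits $B_e$ with $\zeta_eA_e=1$ are independent with mean $s_2$. By (3), for each of them $\exp(-w_eB_e)$ has conditional mean at most $1-s_2q_e\le\exp(-s_2q_e)$. Define
$$
\Phi(\pi)=s_2\sum_{e\in F}\zeta_eq_eA_e(1-A_{\pi^{-1}e}).
$$
It follows that $\mathbb E[\exp(\Delta(\pi)+\Phi(\pi))\mid A,B^-,\zeta]\le\exp\Delta^-(\pi)$. By (1) and Jensen's inequality, $\mathbb E\max_{\mathcal R}\Phi\le\mathbb E\log Z^-$.

The set $\mathcal R$ is determined by $(A,B)$, and (4) gives $\mathbb E[\Phi(\pi)\mid A,B]=s_2\eta D_A(\pi)/2$. Hence
$$
\frac{s_2\eta}{2}\,\mathbb E\max_{\mathcal R}D_A\le\mathbb E\log Z^-.\tag{6}
$$

*2. The deletion is hard to detect.* The law of $(A,B^-)$ has density
$$
\Lambda(A,B)=\prod_{e\in F}(1+y_e),\qquad y_e=-\frac{\eta q_eA_e(B_e-s_2)}{1-s_2},
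$$
with respect to the law of $(A,B)$. Under the latter law the $y_e$ are independent and centered, with $|y_e|\le C\eta$ and $\mathbb Ey_e^2\le C\eta^2J_e$.

Take $k=8\log n$. For $c$ small enough, $(k+1)|y_e|\le1$ and
$$
\mathbb E\Lambda^{k+1}\le\prod_{e\in F}\mathbb E\exp((k+1)y_e)\le\exp(Ck^2\eta^2J_F)\le n.
$$
Therefore $\Pr(\Lambda(A,B^-)>3)\le3^{-k}\,\mathbb E\Lambda^{k+1}\le n^{-7}$.

Since $\log Z\ge0$, the event $\Lambda(A,B^-)\le3$ contributes at most $3H$ to $\mathbb E\log Z^-$. On its complement we use $\log Z^-\le\log Z+Cn^2\log n$, which follows from (3) and (5). Thus $\mathbb E\log Z^-\le4H+Cn^{-4}$, and (6) completes the proof. ∎

### C. From Displaced Edges to Mismatched Users

**Lemma 5.** $\displaystyle \mathbb E\max_{\pi\in\mathcal R}J(\pi)\le C(\log n)^{3/2}\sqrt{J_F+\log n}\;(H+n^{-4})$.

*Proof.* Let $\mathcal G$ be the $\sigma$-field generated by $A$ and $(B_e)_{e\notin F}$. Write $\Delta=\Delta_F+\Delta'$, where $\Delta_F$ collects the terms with $e\in F$. Then $\Delta'$ is $\mathcal G$-measurable.

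Put $\Xi(\pi)=-\mathbb E[\Delta_F(\pi)\mid\mathcal G]$. Invariance and (2)–(4) give
$$
\Xi(\pi)=\sum_{e\in F}w_e\big(\nu_e(1)-\nu_e(0)\big)A_e(1-A_{\pi^{-1}e})\le C D_A(\pi)\log n .
$$
The logarithm of a sum of exponentials is convex, so
$$
\log\sum_\pi\exp\big(\Delta'(\pi)-\Xi(\pi)\big)\le\mathbb E[\log Z\mid\mathcal G].\tag{7}
$$

Given $\mathcal G$, the factor $\exp\Delta_F(\pi)$ is a likelihood ratio. It changes the law of $(B_e)_{e\in F}$ to that of independent bits with means $\nu_e(A_{\pi^{-1}e})$. By (2), under this new law $B_e\ne B_{\pi e}$ has probability at least $cp_e$ whenever $\pi e\ne e$. For such $e$, the mean of $\exp(-q_e^2|B_e-B_{\pi e}|)$ is at most $\exp(-cJ_e)$.

Each cycle of $\pi$ on $F$ of length $l\ge2$ contains at least $l/3$ disjoint couples $(e,\pi e)$, and $J_e$ is constant on the cycle. Multiplying over these couples gives, for a constant $c_0>0$,
$$
\mathbb E\big[\exp(\Delta_F(\pi)-D_B(\pi))\mid\mathcal G\big]\le\exp(-c_0J(\pi)).\tag{8}
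$$

Apply (1) with $\Phi(\pi)=c_0J(\pi)-D_B(\pi)-\Xi(\pi)$. Jensen's inequality, (8) and (7) yield $\mathbb E\max_{\mathcal R}\Phi\le H$. Consequently
$$
c_0\,\mathbb E\max_{\pi\in\mathcal R}J(\pi)\le H+\mathbb E\max_{\mathcal R}D_B+C\log n\;\mathbb E\max_{\mathcal R}D_A,
$$
and Lemma 4 applies. ∎

*Proof of Theorem 1.* Assume $T$ is nonempty. The strength $J_i=\sum_{e\ni i}J_e$ of a user is constant on each cell. We divide the users by strength.

*1. Users with $J_i<1$.* A user who is alone in a cell is never moved. Otherwise, let $\tau$ exchange $i$ with another user of the same cell, and compare the laws of the data under the true mappings $\pi_0$ and $\pi_0\tau$.

The network $G_1$ has the same law in both cases. Given $G_1$, the two laws of $G_2$ are product measures with means $\nu_e(A_e)$ and $\nu_e(A_{\tau e})$. By Lemma 2, (2) and Jensen's inequality, the two laws of the data have affinity at least
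$$
\mathbb E\exp\Big(-C\sum_eq_e^2|A_e-A_{\tau e}|\Big)\ge\exp(-4CJ_i)\ge c.
$$
The two mappings disagree at $i$. Lemma 2, averaged over $\pi_0$, shows that every estimator mismatches $i$ with probability at least a positive constant. There are therefore at most $C\hat R$ such users.

*2. Users with $J_i\ge1$.* For $j\ge0$, let $T_j=\{i\in T:2^j\le J_i<2^{j+1}\}$. Let $F$ consist of the pairs that meet $T_j$ and satisfy $p_e\ge1/(4n)$. This set is $\Gamma$-invariant, and $J_F\le2^{j+1}|T|$.

Suppose $\pi$ moves $i\in T_j$. At most one pair containing $i$ is fixed by $\pi$, and its strength is at most $1/4$. The pairs containing $i$ that lie outside $F$ have total strength at most $1/4$. So the moved pairs of $F$ at $i$ have total strength at least $2^{j-1}$. Each pair has two ends, which gives $J(\pi)\ge2^{j-2}d_{T_j}(\pi)$. By Lemma 5,
$$
\mathbb E\max_{\mathcal R}d_{T_j}\le C\,2^{-j/2}\sqrt{|T|}\,(\log n)^2(H+n^{-4}).
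$$
Sum over $j$, add the contribution of Part 1, and apply Lemma 3. ∎

## VI. Extremal Aspect: Optimality of the Square Root

**Theorem 2.** Fix $s_1,s_2\in(0,1)$ and $\alpha\in(1/2,2/3)$. There is a sequence of OSBMs with $Q=2$ such that, with the memberships drawn at random:

- $\hat R\le(1+o(1))n^\alpha$;
- for every $\delta>0$, w.h.p. every solution of WEMP mismatches at least $(1-\delta)n$ users.

Since $\alpha$ may be arbitrarily close to $1/2$, Theorems 1 and 2 determine the exponent of the approximation ratio.

**Corollary 1.** For fixed $s_1,s_2\in(0,1)$, the supremum of $\tilde R/(\hat R+n^{-4})$ over OSBMs with $n$ users is $n^{1/2+o(1)}$.

### A. The Idea of the Construction

Almost all users belong to a dense core that lies just above its recovery threshold. A community of about $n^\alpha$ users is attached to the core by sparse edges of large weight. WEMP gains by matching these edges to unrelated ones. Small changes to the true mapping cannot profitably collect this gain. A completely false mapping can, and it fits the core almost as well as the truth.

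### B. The Dense Core

Consider $m$ nodes and their $M=\binom m2$ pairs. Under $\mathbb P_0$, all bits $A_e,B_e$ are independent, with means $a$ and $b$ in a fixed compact subset of $(0,1)$. Let $\bar A_e,\bar B_e$ be these bits standardized to mean zero and variance one. For a permutation $\sigma$, put
$$
\ell(\sigma)=\sum_e\log(1+\rho\bar A_e\bar B_{\sigma e}),\qquad Y(\sigma)=\sum_e\bar A_e\bar B_{\sigma e}.
$$
Let $\mathbb P_\rho$ have density $\exp\ell(\mathrm{id})$ with respect to $\mathbb P_0$. Under $\mathbb P_\rho$, the bits $A_e,B_e$ have correlation $\rho$. We assume
$$
\rho>0,\qquad\rho^2=(4+o(1))\frac{\log m}{m},\tag{9}
$$
and write $I=M\rho^2/2$ and $t=\sqrt m\log^2m$. Probabilities refer to $\mathbb P_\rho$ unless indicated.

Since every function of two bits is bilinear plus affine,
$$
\ell(\sigma)-\ell(\mathrm{id})=\bar w\,(Y(\sigma)-Y(\mathrm{id})),\qquad 0<\bar w=O(\rho).\tag{10}
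$$
Also $\mathbb E_\rho\ell(\mathrm{id})=I+O(M\rho^3)$. By Lemma 1, with probability $1-o(m^{-2})$,
$$
|\ell(\mathrm{id})-I|\le t,\qquad|Y(\mathrm{id})-M\rho|\le m\log m.\tag{11}
$$

**Lemma 6.** Fix $\beta\in(1/2,1)$, $\delta\in(0,1/2)$ and $0<\xi<1-\sqrt{2(1-\beta)}$. There are $c,\delta_0>0$, depending on these parameters, such that with probability $1-o(m^{-2})$ every $\sigma$ satisfies, with $k=d(\sigma)$,
$$
\ell(\sigma)-\ell(\mathrm{id})\le
\begin{cases}
-\xi^2k\log m&\text{if }m^\beta\le k\le\delta_0m,\\
-ck\log m&\text{if }m^\beta\le k\le(1-\delta)m.
\end{cases}
$$

*Proof.* Let $T$ be the set of nodes moved by $\sigma$. Let $\ell_T$ be the part of $\ell$ coming from the $M_T$ pairs that meet $T$, so that $\ell(\sigma)-\ell(\mathrm{id})=\ell_T(\sigma)-\ell_T(\mathrm{id})$. With $u=1-k/(2m)$, put
$$
I_T=M_T\rho^2/2=(2+o(1))\,uk\log m.
$$

*1. A moment bound.* Fix $\theta\in[1/2,1]$. Let $\Sigma$ be the $2\times2$ coefficient matrix of $(1+\rho\bar A_e\bar B_e)^\theta$ in the orthonormal bases $(1,\bar A_e)$ and $(1,\bar B_e)$. Integrating around the cycles of $\sigma$ on the pairs meeting $T$ gives
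$$
\mathbb E_0\exp\big(\theta\ell_T(\sigma)+\theta\ell_T(\mathrm{id})\big)=\prod_{\text{cycles}}\operatorname{tr}\big[(\Sigma^{\mathsf T}\Sigma)^{\text{length}}\big].\tag{12}
$$
By Taylor expansion, the diagonal entries of $\Sigma$ are $1-\theta(1-\theta)\rho^2/2+O(\rho^3)$ and $O(\rho)$, and the other entries are $O(\rho^2)$. The eigenvalues of $\Sigma^{\mathsf T}\Sigma$ are therefore $1-\theta(1-\theta)\rho^2+O(\rho^3)$ and $O(\rho^2)$.

At most $k/2$ cycles have length one. So the logarithm of (12) is $-\theta(1-\theta)\rho^2M_T+O(\rho^3M_T+\rho^2k)$. Uniformly in $\sigma\ne\mathrm{id}$, this gives
$$
\mathbb E_\rho\exp\big(\theta\ell_T(\sigma)-(1-\theta)\ell_T(\mathrm{id})\big)
=\exp\big(-(2\theta(1-\theta)+o(1))I_T\big).\tag{13}
$$

*2. Two tail bounds.* Fix $x\in(0,1)$ and take $\theta=(1+x)/2$. The mean of $\exp(-(1-\theta)\ell_T(\mathrm{id}))$ is $\exp(-(\theta(1-\theta)+o(1))I_T)$. Markov's inequality gives
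$$
\Pr(\ell_T(\mathrm{id})<xI_T)\le\exp\big(-(\tfrac14(1-x)^2-o(1))I_T\big).
$$
For $y\ge0$, Markov's inequality and (13) give
$$
\Pr\big(\ell_T(\mathrm{id})\ge xI_T,\ \ell(\sigma)-\ell(\mathrm{id})\ge-y\big)
\le\exp\big(y-(\tfrac12(1+x^2)-o(1))I_T\big).
$$

*3. Union bounds.* Sum the first bound over the at most $(3m/k)^k$ sets $T$ of size $k$. Sum the second, with $y=\gamma k\log m$, over the at most $m^k$ permutations moving $k$ nodes. Both sums are at most $m^{-(\eta-o(1))k}$ if, for a constant $\eta>0$,
$$
\tfrac12(1-x)^2u\ge1-\frac{\log k}{\log m}+\eta,\qquad (1+x^2)u\ge1+\gamma+\eta.
$$
For $m^\beta\le k\le\delta_0m$, take $\gamma=\xi^2$ and $\xi<x<1-\sqrt{2(1-\beta)}$, and then take $\delta_0,\eta$ small. For $\delta_0m\le k\le(1-\delta)m$, we have $u\ge(1+\delta)/2$. Take $\gamma=\delta/2$, $x$ close to $1$, and then $\eta$ small. Summing over $k$ proves the lemma. ∎

**Lemma 7.** For every block group $\Gamma'$ with at most eight blocks,
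$$
\mathbb E_\rho\sum_{\sigma\in\Gamma':\ d(\sigma)\ge3m/4}\exp\ell(\sigma)\le|\Gamma'|\exp(C\log^2m).
$$

*Proof.* Suppose $\sigma$ has $f\le m/4$ fixed nodes. It fixes at most $\binom f2+m/2$ pairs. Apply the calculation (12) to all pairs with $\theta=1$, where $\Sigma=\operatorname{diag}(1,\rho)$:
$$
\mathbb E_\rho\exp\ell(\sigma)=\prod_{\text{cycles}}(1+\rho^{2\,\text{length}})\le\exp\Big(\rho^2\tbinom f2+C\log^2m\Big).
$$
For large $m$, the term $\rho^2\binom f2$ is at most $f$ when $f\le m^{0.9}$, and at most $\frac56f\log f$ when $m^{0.9}<f\le m/4$.

The expected number of $f$-sets fixed pointwise by a uniform element of $\Gamma'$ is at most $\sum_{f_1+\dots+f_8=f}\prod_j1/f_j!=8^f/f!$. This bounds the proportion of elements with $f$ fixed nodes. The series $\sum_f8^f\exp(f)f^{5f/6}/f!$ converges, which proves the claim. ∎

**Lemma 8.** Fix $\beta\in(1/2,1)$. Let $\mathcal F=\tau\Gamma'$ be a coset of a block group with at most eight blocks, and suppose $\log|\mathcal F|\le I$. Then w.h.p., uniformly in the choice of $\mathcal F$,
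$$
\max_{\sigma\in\mathcal F}\ell(\sigma)\ge\ell(\mathrm{id})-C\big(I-\log|\mathcal F|+m^\beta\big).
$$

*Proof.* Define $\rho'>0$ by $I':=M\rho'^2/2=\log|\Gamma'|-m^\beta$. Then $\rho'<\rho$. Since $m!/8^m\le|\Gamma'|\le m!$, the value $\rho'$ also satisfies (9). Let $\ell'$ be the function $\ell$ for this correlation.

*1. The maximum for independent networks.* Call $\sigma\in\Gamma'$ *typical* if $|\ell'(\sigma)-I'|\le t$ and $Y(\sigma)\ge M\rho'-m\log m$. Let $Z'$ be the sum of $\exp\ell'(\sigma)$ over typical $\sigma$. Relabeling $B$ by an element of $\Gamma'$ preserves both $\mathbb P_0$ and $Z'$. Hence, with $0/0=0$,
$$
\mathbb P_0(Z'>0)=\sum_{\sigma\in\Gamma'}\mathbb E_0\frac{\mathbf 1\{\sigma\text{ typical}\}\exp\ell'(\sigma)}{Z'}
=|\Gamma'|\,\mathbb E_{\rho'}\frac{\mathbf 1\{\mathrm{id}\text{ typical}\}}{Z'}.
$$
Fix $\beta_0\in(1/2,\beta)$. For large $m$, the following hold together with $\mathbb P_{\rho'}$-probability at least $1/2$.

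- The identity is typical, by (11).
- Permutations with $d(\sigma)<m^{\beta_0}$ contribute at most $\exp(o(m^\beta)+I'+t)\le|\Gamma'|$ to $Z'$.
- No permutation with $m^{\beta_0}\le d(\sigma)\le3m/4$ is typical, by Lemma 6.
- The remaining permutations contribute at most $|\Gamma'|\exp(C\log^2m)$, by Lemma 7.

Thus $\mathbb P_0(\max_{\Gamma'}Y\ge M\rho'-m\log m)\ge\exp(-C\log^2m)$. Changing one pair $(A_e,B_e)$ changes this maximum by $O(1)$. Lemma 1 and a relabeling of $B$ by $\tau$ therefore give
$$
\mathbb E_0\max_{\mathcal F}Y\ge M\rho'-Cm\log m.\tag{14}
$$

*2. Transfer to correlated networks.* Draw $(A,B^0)$ from $\mathbb P_0$, and let $\sigma^*$ be a uniformly chosen maximizer of $Y$ over $\mathcal F$. Relabeling $B^0$ by $\tau\Gamma'\tau^{-1}$ preserves its law and acts transitively on $\mathcal F$. So $\sigma^*$ is uniform on $\mathcal F$ and independent of $A$.

Let $\kappa=\rho\max|\bar A_e\bar B_e|=O(\rho)$, where the maximum is over the four values of the bits. Independently for each $e$, keep $B_e=B_e^0$ with probability $1-\kappa$. Otherwise redraw $B_e$ with density $1+(\rho/\kappa)\bar A_e\bar B_e$ relative to $\mathrm{Bernoulli}(b)$. Then $(A,B)$ has law $\mathbb P_\rho$, and
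$$
\mathbb E[\bar B_e\mid A,B^0,\sigma^*]=(1-\kappa)\bar B^0_e+\rho\bar A_e.
$$
Evaluating the new $Y$ at $\sigma^*$ gives
$$
\mathbb E_\rho\max_{\mathcal F}Y\ge(1-\kappa)\,\mathbb E_0\max_{\mathcal F}Y+\rho\,\mathbb E\sum_e\bar A_e\bar A_{\sigma^*e}.
$$
By independence, the last expectation is the expected number of pairs fixed by $\sigma^*$, so it is nonnegative. Also $\kappa M\rho'=O(m\log m)$.

By (14), Lemma 1 and (11), w.h.p.
$$
\max_{\mathcal F}Y-Y(\mathrm{id})\ge-M(\rho-\rho')-Cm\log m.
$$
Now use (10), together with $\rho M(\rho-\rho')\le2(I-I')$ and $\rho m\log m=o(m^\beta)$. ∎

### C. Proof of Theorem 2

Put $N=n^\alpha$, and fix $\beta\in(1/2,1)$ with $n^\beta=o(N)$. Parts 1–3 use only this property and $N=o(n)$.

*1. The model.* Each user joins each of two communities with probability $N/n$. Let $V_0$ be the set of users in neither community, $U$ those in the first only, and $W$ those in the second only. The *core* is $K=V_0\cup U$. Put $m=|K|$, and let $\Gamma_K$ be the block group of $(V_0,U)$.

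Let $s=\min\{s_1,s_2\}$ and $\mu=(s-s_1s_2)/5>0$. Set
$$
p_e=\begin{cases}
p&\text{if }e\subseteq K,\\
\mu/N&\text{if }e\text{ joins }U\text{ to }W,\\
1&\text{otherwise.}
\end{cases}
$$
Pairs of the second kind have weight $w'=\log N+O(1)$. Pairs of the third kind have weight zero.

The core has law $\mathbb P_\rho$, with $a=ps_1$, $b=ps_2$ and
$$
\rho=(1-p)\sqrt{\frac{s_1s_2}{(1-ps_1)(1-ps_2)}}.
$$
Let $m_0$ and $m_1$ be the integer parts of $\mathbb E|V_0|$ and $\mathbb E|U|$. Choose $p=1-o(1)$ so that
$$
\binom{m_0+m_1}{2}\frac{\rho^2}{2}=\log(m_0!\,m_1!)+N.
$$

The counts $|U|$, $|W|$ and $n-|V_0|$ are binomial with means at most $2N$. With probability $1-o(n^{-2})$, each is within $\sqrt N\log n$ of its mean. Condition on such memberships. Then $m\sim n$, $|U|\sim|W|\sim N$, condition (9) holds, and
$$
I-\log|\Gamma_K|=N+O(\sqrt N\log^2n)=(1+o(1))N.\tag{15}
$$

For $\pi\in\Gamma$, let $\sigma$ be its restriction to $K$, and let $g(\pi)$ be the sum of $A_eB_{\pi e}$ over the pairs joining $U$ to $W$. WEMP maximizes
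$$
\Psi(\pi)=\ell(\sigma)-\ell(\mathrm{id})+w'g(\pi).
$$

*2. The error of MMSE.* Consider the estimator that solves WEMP on the core alone and maps the other users arbitrarily. By Lemma 7, (11) and (15), with probability $1-O(m^{-2})$ every $\sigma\in\Gamma_K$ with $d(\sigma)\ge3m/4$ satisfies
$$
\ell(\sigma)\le\log|\Gamma_K|+C\log^2m<I-t\le\ell(\mathrm{id}).
$$
Lemma 6 excludes $m^\beta\le d(\sigma)\le3m/4$. The expected number of users outside the core is $N$. Hence $\hat R\le N+n^\beta+o(1)=(1+o(1))N$.

*3. The sparse edges.* In this part, edges and degrees refer only to pairs joining $U$ to $W$. Define
$$
h=\#\{v\in U:\deg_Av\ge1,\ \deg_Bv\ge1\}+\sum_{v\in U}(\deg_Av-1)_+.
$$
At most $\deg_Av$ edges are matched at a node $v\in U$. None is matched if $v$ is fixed and one of its two degrees is zero. Thus
$$
g(\pi)\le d_U(\pi)+h.\tag{16}
$$

A node of $U$ has both degrees positive with probability at most $\mu s_1s_2+\mu^2+o(1)$. In either network, each $v\in U\cup W$ has $\mathbb E(\deg v-1)_+\le\mathbb E\binom{\deg v}2\le\mu^2/2+o(1)$. Sums of these quantities, or of the degrees, over $U$ or over $W$ have independent terms of bounded variance. By Chebyshev's inequality, the following hold w.h.p.

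- $h\le(\mu s_1s_2+2\mu^2)N$.
- The networks have $(\mu s_1+o(1))N$ and $(\mu s_2+o(1))N$ edges. In particular, $g(\pi)\le N$ for all $\pi$.
- Each network contains a matching of at least $(\mu s-\mu^2-o(1))N$ edges, obtained by deleting all but one edge at each node.

Condition on such edges, which are independent of the core. Put $r=4\lfloor(\mu s-2\mu^2)N/4\rfloor$. By the choice of $\mu$,
$$
r-h\ge\mu^2N-4.\tag{17}
$$

*4. A mapping with a high score.* Choose a matching of $r$ sparse edges in each network. Let $\mathcal F$ consist of the $\sigma\in\Gamma_K$ that carry the $U$-ends of the first matching onto those of the second. This is a coset of a block group with three blocks, and $|\mathcal F|\ge2^{-|U|}|\Gamma_K|$. By (15), $0\le I-\log|\mathcal F|\le2N$.

Each $\sigma\in\mathcal F$ extends to some $\pi\in\Gamma$ with $g(\pi)\ge r$, by mapping the $W$-ends correspondingly. Lemma 8 gives, w.h.p.,
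$$
\max_\Gamma\Psi\ge w'r-O(N).\tag{18}
$$

*5. Mappings correlated with the truth score less.* Fix $\delta\in(0,1/2)$, and write $k=d(\sigma)$. By Lemma 6 and $g\le N$, there is a constant $C_1=C_1(\beta,\delta)$ such that w.h.p.
$$
\Psi(\pi)\le0\quad\text{whenever }C_1N<k\le(1-\delta)m.\tag{19}
$$

For $k\le C_1N$, equation (13) with $\theta=1/2$ gives
$$
\mathbb E\exp\big(\tfrac12(\ell(\sigma)-\ell(\mathrm{id}))\big)\le m^{-(1-o(1))k}.
$$
At most $m^{k-j}|U|^j$ elements of $\Gamma_K$ have $d(\sigma)=k$ and $d_U(\sigma)=j$. Since $\alpha<2/3$, we have $|U|\sqrt N\le m$ for large $n$. Therefore
$$
\mathbb E\sum_{\sigma\in\Gamma_K:\ d(\sigma)\le C_1N}\exp\Big(\tfrac12\big[\ell(\sigma)-\ell(\mathrm{id})+d_U(\sigma)\log N\big]\Big)\le\exp(o(N\log n)).
$$
By Markov's inequality and (16), w.h.p.
$$
\Psi(\pi)\le w'h+o(N\log n)\quad\text{whenever }k\le C_1N.\tag{20}
$$

By (17), the score in (18) exceeds those in (19) and (20) by at least $(\alpha\mu^2-o(1))N\log n$. Every solution of WEMP thus mismatches more than $(1-\delta)m$ users. Since $m\sim n$ and $\delta$ is arbitrary, the theorem follows. ∎

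**Remark.** The successful estimator in Part 2 is WEMP itself, run after deleting the second community. In this model, discarding about $n^\alpha$ users raises the accuracy of WEMP from $o(1)$ to $1-o(1)$.

## VII. Overlapping Aspect: One More Community

Extend an OSBM by a community that each user joins independently with probability $1/2$ and that does not affect edge probabilities. Call membership in it the user's *color*. The weights are unchanged, but WEMP now ranges over the mappings that also preserve colors. Let $\tilde R^+$ be its expected error, as in Definition 4. The symbol $\hat R$ still denotes the MMSE error of the original model, without colors.

**Theorem 3.** Fix $s_1,s_2\in(0,1)$.

(i) Every OSBM satisfies $\tilde R^+\le C(\hat R+n^{-4})\log n$.

(ii) There is a sequence of OSBMs with $Q=2$ for which $\hat R=O(n/\log n)$ and $\tilde R^+=(1-o(1))n$.

*Proof.* *1. The upper bound.* A cycle of length $l\ge2$ has a single color with probability $2^{1-l}\le2^{-l/2}$. Hence $\pi$ preserves colors with probability at most $2^{-d(\pi)/2}$.

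Set $\Phi(\pi)=\frac12d(\pi)\log2$ if $\pi$ preserves colors, and $\Phi(\pi)=-\infty$ otherwise. Colors are independent of $(A,B)$, so $\mathbb E[\exp\Phi(\pi)\mid A,B]\le1$. Every solution of the new WEMP corresponds to a color-preserving rival. By (1) and Jensen's inequality, $\tilde R^+\le2H/\log2$. Lemma 3 proves (i).

*2. The lower bound.* Use Parts 1–3 of the proof of Theorem 2 with $\beta=3/4$ and $N=Ln/\log n$, where the constant $L$ is chosen below. They give $\hat R\le(1+o(1))N$.

The edges of a matching receive independent color patterns. So w.h.p. each network has a matching of $r$ sparse edges with exactly $r/4$ edges of each of the four patterns. Let $\mathcal F$ consist of the color-preserving $\sigma\in\Gamma_K$ that carry the $U$-ends of the first matching onto those of the second, pattern by pattern.

This is a coset of a block group with two blocks in $V_0$ and six in $U$. Thus $|\mathcal F|\ge m!/8^m$, and (15) gives $I-\log|\mathcal F|+m^\beta\le3n$ for large $n$. Each element of $\mathcal F$ extends to a color-preserving mapping with $g\ge r$. By Lemma 8, w.h.p. some color-preserving mapping has
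$$
\Psi\ge w'r-C_2n,\tag{21}
$$
where $C_2$ does not depend on $L$. Choose $L>2C_2/\mu^2$. By (17), the right side of (21) then exceeds $w'h+\frac12\mu^2N\log n$ for large $n$.

Fix $\delta\in(0,1/2)$. Bound (19) holds as before. To treat $k\le C_1N$, choose $\xi<1$ with $(1-\xi^2)C_1<\mu^2/4$. Then choose $\beta'\in(1/2,1)$ with $\xi<1-\sqrt{2(1-\beta')}$. By Lemma 6, w.h.p. all $\sigma$ with $m^{\beta'}\le k\le C_1N$ satisfy
$$
\ell(\sigma)-\ell(\mathrm{id})+d_U(\sigma)\log N\le(1-\xi^2)k\log m\le\tfrac14\mu^2N\log n.
$$
For $k<m^{\beta'}$, the left side is w.h.p. at most $3m^{\beta'}\log m=o(N)$. This follows from $\mathbb E\exp(\ell(\sigma)-\ell(\mathrm{id}))=1$ and a union bound.

By (16), all mappings with $k\le C_1N$ therefore have $\Psi\le w'h+(\frac14\mu^2+o(1))N\log n$. Neither these mappings nor those in (19) reach the score (21). So w.h.p. every solution mismatches more than $(1-\delta)m$ users, which proves (ii). ∎

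## VIII. Conclusion

With known memberships and sampling probabilities fixed in $(0,1)$, replacing MMSE by WEMP multiplies the expected number of mismatched users by $n^{1/2+o(1)}$ in the worst case. One additional fair-coin community lowers this factor to $\Theta(\log n)$, measured against the original MMSE error. The upper bounds hold for every OSBM, while the matching examples are dense and tuned close to a recovery threshold. We leave open the exact subpolynomial factor in the square-root law, and the behavior when the sampling probabilities tend to $0$ or $1$.
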